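# Stein-VSPO: Cycles in Vector-Steered Policy Optimization and the Intensity Rewards That Remove Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-Steered Policy Optimization (VSPO) teaches a behavior without measuring it. It samples rollouts at several steering intensities and pays each a bonus proportional to its intensity. We ask which trade-off between accuracy and behavior this bonus encodes. In general it encodes none, even when the steering vector is perfect. For every equally spaced schedule we give a three-armed bandit on which the mean dynamics are exactly periodic from every base policy with a sufficiently rare arm. With any constant step size, the sampled algorithm almost surely concentrates on each arm infinitely often. With binary rewards and two intensities, accuracy can swing between nearly 0 and nearly 1, however small the bonus.

We then characterize the remedy. Among all intensity distributions, all bonuses and a family of baselines containing VSPO's, training converges globally to one arm on almost every bandit if and only if the bonus is a multiple of the score function of the intensity density and the baseline is computed per intensity. No finite schedule qualifies, and a linear bonus requires Gaussian intensities. The resulting method, Stein-VSPO, converges almost surely and retains an exponential advantage over reward shaping on a rare behavior.

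## 1 Introduction

Post-training often has to balance correctness against a behavior such as brevity or technical level. Reward shaping adds a behavior score to the reward of GRPO [2]. It needs an evaluator, and it learns nothing until the behavior is sampled. VSPO, proposed by Zhang et al. [1], avoids both difficulties. It generates a group of rollouts at steering intensities such as $\{-0.3,-0.15,0,0.15,0.3\}$, adds $\alpha$ times the intensity to each correctness reward, and updates the unsteered policy.

This bonus depends on how a response was sampled, not on what it says. It is therefore unclear how much accuracy VSPO will pay for a given gain in behavior, or whether that price is coherent. The schedule looks like an exploration setting, but we show that it determines the price. Under a finite schedule the price is bounded, so two gains bought separately can cost more accuracy than VSPO would pay for both together. The policy can then give up accuracy in small steps, recover it in one large step, and start again.

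Our contributions are as follows:

- **VSPO can cycle forever** (Proposition 1). This holds with the schedule of [1], finite groups, standard-deviation normalization, and binary rewards.
- **We characterize the convergent designs** (Proposition 2, Corollary 3). Our definition of convergence presupposes no objective, yet it forces a linear trade-off between accuracy and behavior.
- **We propose Stein-VSPO**, which converges almost surely to the best arm for that trade-off (Proposition 4). On two arms, it learns a behavior of initial probability $p$ in $O(\log^2(1/p))$ iterations, while reward-shaped GRPO with a fixed group size needs $\Omega(1/p)$ (Proposition 5).

## 2 Related Work

Steering vectors are used during training in [1, 3, 4]. The convergence bound of [1] assumes two steered distributions that average to the current policy, rewards each by its mean behavior, and requires a favorable contrast between them at every iteration. We instead derive the steered distributions from a fixed vector and use the intensity bonus of their algorithm. Our examples thus lie outside their hypotheses. Kim and Barke [5] interpret uncorrected guided sampling as a policy-dependent reweighting of rewards. Stratified GRPO [6] identifies the bias of a baseline pooled across unlike rollouts, and our per-intensity baseline is an instance of its remedy. Proposition 2 shows that this remedy is necessary here but not sufficient.

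Rotating dynamics are known to arise from rewards that depend on groupmates [7], from cyclic preference data [8], and from shared prefixes with shared parameters [9]. Our examples have one prompt, a tabular policy and a scalar accuracy for each arm. To our knowledge, neither non-convergence of VSPO nor a characterization of its convergent variants was known.

Several of our tools are classical. The pairwise comparison induced by VSPO turns out to be an additive difference model, whose intransitivity was analyzed by Tversky [10]. The cycles resemble rock–paper–scissors dynamics [11], and we close them by a standard time-reversal argument [12]. The repair uses Stein's identity [13], as does gradient estimation by random smoothing [14]. Lemma 8 is in the spirit of the analysis of gradient bandits by Mei et al. [15].

## 3 Proposed Method: Stein-VSPO

### 3.1 Algorithm Overview

There are $K$ arms. Arm $i$ returns a primary reward with mean $x(i)$ and has a behavior score $y(i)$ that the learner never observes. The policy and its steered versions are

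$$\pi=\operatorname{softmax}(\theta),\qquad \pi^\beta=\operatorname{softmax}(\theta+\beta y).$$

This is the effect of adding a vector to the hidden state that feeds the output layer, when the vector is perfectly aligned with the behavior. We write $e_i$ for the deterministic policy on arm $i$.

Each method takes one step $\theta_{t+1}=\theta_t+\eta_t\widehat F_t$ per group of $G\ge2$ rollouts $a_1,\dots,a_G$, where

$$\widehat F=\frac1G\sum_{g=1}^G A_g\nabla_\theta\log\pi(a_g)=\frac1G\sum_{g=1}^G A_g\,(e_{a_g}-\pi).\tag{1}$$

Clipping is then inactive. As in the bandit analysis of [1], there is no penalty toward a reference policy. Let $R_g$ be the primary reward of rollout $g$.

- **VSPO.** Fix the schedule $\beta_g=s\,(g-\frac{G+1}2)$ with spacing $s>0$, and draw $a_g\sim\pi^{\beta_g}$ independently. Set $r_g=R_g+\alpha\beta_g$ with $\alpha>0$, and $A_g=(r_g-\bar r)/\bar\sigma$. Here $\bar\sigma$ is the sample standard deviation with divisor $G-1$, and $A_g=0$ if $\bar\sigma=0$.
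- **Stein-VSPO.** Fix an intensity density $q$ and a trade-off weight $\kappa\ne0$.
  1. Draw one intensity $\beta\sim q$ and sample the whole group from $\pi^\beta$.
  2. Center only the primary reward, and add the bonus afterwards:
  $$A_g=R_g-\frac1{G-1}\sum_{g'\ne g}R_{g'}+h(\beta),\qquad h=-\kappa\,q'/q .$$
  3. Update the unsteered policy by (1).

For $q=\mathcal N(0,\sigma^2)$ the bonus is $\kappa\beta/\sigma^2$, which is linear as in VSPO.

### 3.2 Theoretical Analysis

**Theoretical Setup.** The *exact score* of VSPO is $F(\pi)=\mathbb E[\widehat F]$. Its *population score*, defined as in [1], replaces $\bar\sigma$ by $(\mathbb E\bar\sigma^2)^{1/2}$ before taking the expectation. A score $F$ defines two flows:

$$\text{gradient flow: }\ \dot\theta=F(\pi),\qquad\quad\text{KL flow: }\ \dot\theta(i)=f_i(\pi):=F_i(\pi)/\pi(i).$$

They are the small-step limits of (1) and of the KL-regularized update in [1]. Initial policies always have full support. The *ladder bandit* has three arms, with

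$$x=\left(\tfrac12+d,\ \tfrac12,\ \tfrac12-d\right),\qquad y=(-u,\ 0,\ u),\qquad d,u>0 .$$

**Proposition 1 (VSPO cycles).** *Run VSPO on the ladder bandit in any of the following settings.*

- *(i) Rewards are deterministic, and $\tau/2<d<\tau\tanh(su/2)$, where $\tau=\alpha sG/2$.*
- *(ii) Rewards are binary, $G=2$, $\alpha s<1$, and $\frac14\le d<\frac12\tanh(su/2)$.*
- *(iii) Rewards are binary, $G=5$, $d=0.04$, $\alpha s$ is sufficiently small, and $su$ is sufficiently large.*

*Then the following statements hold.*

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that, under either flow of the exact score, every orbit with $\min_i\pi_0(i)<\delta$ is periodic and has $\max_t\pi_t(i)>1-\varepsilon$ for all three arms. In setting (i), this also holds for the population score.*

*(b) For each such $\pi_0$ there is a constant $C$ with the following property. If $\sum_t\eta_t=\infty$, then with probability at least $1-C\sum_t\eta_t^2$ the set of limit points of sampled VSPO is one of these periodic orbits.*

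*(c) For every initial policy and every constant step size $\eta>0$, sampled VSPO almost surely satisfies $\limsup_t\pi_t(i)=1$ for all three arms.*

Part (a) applies when the target behavior is rare, which is the regime VSPO was designed for. The policy learns the behavior and then returns exactly to the base policy. Part (b) shows that decaying the step size does not remove the cycle.

**Designs.** We next ask which changes remove it. A *design* consists of an intensity distribution $\nu$, a bonus $h$, and a pooling weight $\lambda\in\mathbb R$. We assume that $\mathbb E_\nu h=0$, that $h$ is not almost surely zero, and that $\mathbb E_\nu[(1+|h|)e^{v\beta}]<\infty$ for all real $v$. With $\mu_\beta=\langle\pi^\beta,x\rangle$ and $\bar\mu=\mathbb E_\nu\mu_\beta$, its score is

$$F_i(\pi)=\mathbb E_\nu\Big[\pi^\beta(i)\big(x(i)+h(\beta)-(1-\lambda)\mu_\beta-\lambda\bar\mu\big)\Big].\tag{2}$$

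Up to a positive scalar that only rescales time, the population score of VSPO is (2) with $\nu$ uniform on the schedule, $\lambda=G/(G-1)$ and $h=\lambda\alpha\beta$ (Appendix C). Drawing the intensities of a group independently gives $\lambda=1$. A per-intensity baseline gives $\lambda=0$.

At the vertex $e_j$, a rare arm $i$ with $v=y(i)-y(j)$ has growth rate

$$f_i(e_j)=M(v)\big(x(i)-x(j)+\phi(v)\big),\qquad M(v)=\mathbb E_\nu e^{v\beta},\quad \phi(v)=\frac{\mathbb E_\nu[h(\beta)e^{v\beta}]}{M(v)} .\tag{3}$$

Thus $\phi(v)$ is the accuracy that the design pays for a behavior gain of $v$.

Fix either flow. Call a design *consistent* if, for every $K$ and Lebesgue-almost every $(x,y)\in\mathbb R^{2K}$, there is an arm $i$ such that every orbit converges to $e_i$.

**Proposition 2 (Characterization).** *A design is consistent if and only if $\lambda=0$ and $\nu$ has an absolutely continuous density $q$ with $hq=-\kappa q'$ almost everywhere, for some $\kappa\neq0$. In that case*

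$$F=\nabla_\theta\Phi,\qquad \Phi(\pi)=\mathbb E_\nu\langle\pi^\beta,\,r\rangle,\qquad r=x+\kappa y,$$

*and the limiting arm is $i^\star=\arg\max_i r(i)$. Every other design fails on a nonempty open set of bandits with at most three arms.*

**Corollary 3.** *No design with finitely many intensities is consistent. A design with bonus $h=\alpha\beta$ is consistent if and only if $\lambda=0$ and $\nu=\mathcal N(0,\sigma^2)$ for some $\sigma>0$. It then maximizes $x+\alpha\sigma^2y$.*

The consistent designs also work with samples. In the last two results, primary rewards lie in $[0,1]$.

**Proposition 4 (Convergence of Stein-VSPO).** *Let $(q,h,0)$ be a consistent design with $\mathbb E h^2<\infty$, and let the values $r(i)$ be distinct. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then Stein-VSPO satisfies $\pi_t\to e_{i^\star}$ almost surely, from every initial policy.*

**Proposition 5 (Iteration complexity on a rare behavior).** *Let $K=2$, $u=y(2)-y(1)>0$, $\Delta=r(2)-r(1)>0$ and $\pi_0(2)=p$, with $L=\log\frac{1-p}p\ge1$. Put $B=1+|\kappa|u$ and fix $\delta\in(0,1)$. With $q=\mathcal N(0,L^2/u^2)$ and a suitable constant step size, Stein-VSPO reaches $\pi_t(2)\ge1-p$ within*

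$$O\!\left(\frac{B^2L^2}{\delta\Delta^2}\right)$$

*iterations with probability at least $1-\delta$. GRPO, with any shaped reward and any step sizes, is still at $\pi_0$ after $T$ iterations with probability at least $1-GTp$.*

## 4 Worked Examples

**The five-point schedule.** Take $G=5$ and $s=0.15$, as in [1], and $\alpha=1$. Then $\tau=0.375$. Let the accuracies be $(0.7,0.5,0.3)$, and let one step of the schedule multiply the odds between neighboring arms by $e^{su}=4$. Setting (i) applies because $0.1875<0.2<0.225$. VSPO accepts a loss of $0.2$ twice, and then rejects the total loss of $0.4$.

**An arbitrarily small bonus.** Take $G=2$, binary rewards with success probabilities $(0.9,0.5,0.1)$, and $e^{su}>9$. Setting (ii) applies for every $0<\alpha<1/s$, so the accuracy has limit superior $0.9$ and limit inferior $0.1$. Shrinking $\alpha$ does not help, because normalization restores the bonus to full size whenever the correctness rewards tie.

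**Bounded intensities.** Consistency does not require unbounded steering. The density $q\propto(b^2-\beta^2)^2$ on $(-b,b)$, with bonus $h=4\kappa\beta/(b^2-\beta^2)$, satisfies Propositions 2 and 4.

## 5 Discussion

When intensity is rewarded, the distribution of intensities is part of the objective. The bonus expresses a coherent trade-off exactly when it is matched to that distribution through its score function. With this choice, the exploration width and the trade-off weight can be set independently.

Our results concern one-step logit steering without a reference penalty, and we report no language-model experiments. They do not contradict the gains observed over short runs in [1]. Exact periodicity uses the symmetry of the ladder, although Proposition 1(c) persists under small perturbations of the bandit. Proposition 2 covers scores of the form (2), and so excludes methods that use steered likelihood ratios. Proposition 5 is limited to two arms and uses intensities of order $L/u$. Extending the characterization to steering at every token remains open.

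# Appendix

Appendix A collects technical lemmas. Appendix B proves Proposition 1, Appendix C proves Proposition 2 and Corollary 3, and Appendix D proves Propositions 4 and 5.

## A Technical Lemmas

For VSPO we have $\sum_gA_g=0$, so $\widehat F=\frac1G\sum_gA_ge_{a_g}$. Hence $\|\widehat F\|_\infty\le1$, and $\widehat F=0$ when all arms in the group agree.

Every score above satisfies $\sum_iF_i=0$ and $F_i=\pi(i)f_i(\pi)$, with $f$ smooth on the closed simplex. For VSPO, a group contributes to $F_i$ only if it contains arm $i$, and $\pi^\beta(i)/\pi(i)$ is smooth. For (2), use dominated convergence. Both flows therefore extend smoothly to the closed simplex. The gradient flow becomes $\dot\pi(i)=\pi(i)(F_i-\langle\pi,F\rangle)$, and the KL flow becomes $\dot\pi=F$.

Indices of ladder arms are taken modulo 3.

**Lemma 6 (Edges).** *In the settings of Proposition 1 there is $c>0$ such that, on the edge joining $e_j$ and $e_{j+1}$,*

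$$F_{j+1}=-F_j\ge c\,\pi(j)\pi(j+1).$$

*Proof.* Call the two arms lo and hi, where $y(\mathrm{hi})>y(\mathrm{lo})$. Put $D=x(\mathrm{lo})-x(\mathrm{hi})$ and $w=e^{-s(y(\mathrm{hi})-y(\mathrm{lo}))}$. Let $S$ be the set of slots $g$ containing hi. Let $I$ count the pairs $g<g'$ with $g\in S$ and $g'\notin S$.

Given $|S|=m$, the probability of $S$ is proportional to $w^I$, whatever $\pi$ is. Also $\Pr(0<|S|<G)$ is at least a constant times $\pi(\mathrm{lo})\pi(\mathrm{hi})$. It therefore suffices to show that, for $0<m<G$,

$$E_m=\mathbb E\Big[\sum_{g\in S}A_g\ \Big|\ |S|=m\Big]$$

is positive for the pairs $\{1,2\}$ and $\{2,3\}$, and negative for $\{1,3\}$.

*Setting (i).* Direct expansion gives

$$N:=\sum_{g\in S}(r_g-\bar r)=\frac{m(G-m)}G(\tau-D)-\frac{2\tau}GI,\qquad (G-1)\bar\sigma^2=Q_m-2DN,$$

where $Q_m=\alpha^2\sum_g\beta_g^2-D^2m(G-m)/G$. For $\{1,3\}$ we have $D=2d>\tau$, so $N<0$ for every $S$.

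For the other pairs, $D=d$ and $w=e^{-su}$. Exactly $m(G-m)$ pairs of slots hold different arms. Swapping the arms in a pair counted by $I$ multiplies the probability of the group by at least $1/w$. Hence $\mathbb E[I\mid m]\le m(G-m)\,w/(1+w)$, and

$$\mathbb E[N\mid m]\ge\frac{m(G-m)}G\big(\tau\tanh(su/2)-d\big)>0 .$$

This settles the population score. For the exact score, $N>0$ when $I=0$, so $Q_m>0$. Moreover $N/\sqrt{Q_m-2dN}\ge N/\sqrt{Q_m}$ for either sign of $N$. Thus $E_m>0$.

*Setting (ii).* The upper slot has advantage $1/\sqrt2$, unless it is wrong and the lower slot is right, in which case it has advantage $-1/\sqrt2$. So $E_1$ is a positive multiple of

$$1-2\big(1-x(\mathrm{hi})\big)x(\mathrm{lo})-w\Big(1-2\big(1-x(\mathrm{lo})\big)x(\mathrm{hi})\Big).$$

For neighboring arms this is $\frac12-d-w(\frac12+d)$, which is positive because $2d<\tanh(su/2)$. For $\{1,3\}$ it is at most $1-2(\frac12+d)^2<0$.

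*Setting (iii).* Let $\alpha s\to0$ and $su\to\infty$. Then $S$ consists of the top $m$ slots with conditional probability tending to one. Let $P$ be the probability that all five primary rewards agree for this $S$. Such a group has $\sum_{g\in S}A_g=\frac{m(5-m)}5\sqrt{5/2}$.

For every other group, the limit of this sum is $\frac15\sum_{g\in S,\,g'\notin S}(R_g-R_{g'})/\bar\sigma$, where $1/\bar\sigma\in\{\sqrt{10/3},\sqrt5\}$. Given $R_g\ne R_{g'}$, the value of $\bar\sigma$ depends only on the other three rewards. Therefore

$$E_m\to\frac{m(5-m)}5\Big(\sqrt{5/2}\,P-D\psi\Big)\quad\text{for some }\psi\in\big[\sqrt{10/3},\sqrt5\,\big].$$

For neighboring arms, convexity gives $P\ge1/16$, and $\sqrt{5/2}/16>0.04\sqrt5$. For $\{1,3\}$ we have $P\le0.54^5+0.46^5<0.07$, and $0.07\sqrt{5/2}<0.08\sqrt{10/3}$. ∎

**Lemma 7 (Corners).** *In the same settings, fix $j$ and put $i=j-1$, $k=j+1$ and $\rho=\pi(i)+\pi(k)$. Let $(V,\omega)=(F,\rho)$ for the gradient flow and $(V,\omega)=(f,\frac12)$ for the KL flow. There are $c,C>0$, $b\in(0,1)$ and $\rho_0\in(0,\frac12)$ such that, on $U=\{\rho\le\rho_0\}$, we have $\|V\|_\infty\le C\omega$ and*

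1. *$V_i-V_k\le-c\omega$;*
2. *$V_i-V_j\le-c\omega$ whenever $\pi(k)\le b\,\pi(i)$;*
3. *$V_j-V_k\le-c\omega$ whenever $\pi(i)\le b\,\pi(k)$.*

*Proof.* Lemma 6 gives $f_i(e_j)<0=f_j(e_j)<f_k(e_j)$. For small $\rho_0$, we therefore have $f_i\le-c$, $f_k\ge c$ and $|f_j|\le c/2$ on $U$. Take $C=2\max\|f\|_\infty$. This proves the KL case.

In the gradient case, statement 1 is immediate. Since $F_j=-F_i-F_k$,

$$F_i-F_j\le-2c\pi(i)+C\pi(k),\qquad F_j-F_k\le C\pi(i)-2c\pi(k).$$

Taking $b=c/(C+c)$ gives statements 2 and 3. ∎

**Lemma 8 (Invadable vertices are not limits).** *Suppose that $\sum_i\theta_t(i)$ is constant and $\theta_t=\int_0^tF(\pi_{t'})\,m(dt')+O(1)$ for a locally finite measure $m$. Suppose that $c_i:=f_i(e_j)\neq0$ for all $i\ne j$, and that $c_k>0$ for some $k$. Then $\pi_t\not\to e_j$.*

*Proof.* Assume $\pi_t\to e_j$, and let $S_i(t)=\int_0^t\pi_{t'}(i)\,m(dt')$. For $i\neq j$,

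$$\theta_t(i)=(c_i+o(1))S_i(t)+O(1).$$

In particular, $\theta_t(k)$ is bounded below. If $c_i<0$ and $S_i$ is unbounded, then $\theta_t(i)\to-\infty$. In that case $\pi_t(i)/\pi_t(k)\to0$, so $S_i=o(S_k)$. Conservation of the sum now gives

$$\theta_t(j)\le-(c_k+o(1))S_k(t)+O(1),$$

which is bounded above. Thus $\pi_t(k)/\pi_t(j)$ stays away from zero, a contradiction. ∎

## B Proof of Proposition 1

### B.1 Part (a)

**Passing a corner.** Use the notation of Lemma 7, and start an interior orbit with $\rho\le\rho_1<\rho_0/8$.

The orbit leaves $U$. Suppose it does not. Then $\int\omega\,dt=\infty$, since otherwise $\theta$ would converge to a finite point, where $\omega>0$. Statement 1 then gives $\pi(i)/\pi(k)\to0$. Statement 3 then gives $\pi(j)/\pi(k)\to0$, which is impossible in $U$.

Let $t_1$ be the first time at which $\pi(k)\ge b\pi(i)$. Until then, statement 2 shows that $\pi(i)/\pi(j)$ decreases, so $\rho\le4\rho_1$. Hence $t_1$ precedes the exit from $U$. Between $t_1$ and the exit, $\log(\rho/\pi(j))$ rises by at least $\log(\rho_0/8\rho_1)$, at a rate of at most $2C\omega$. By statement 1, at the exit

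$$\pi(i)/\pi(k)\le b^{-1}(8\rho_1/\rho_0)^{c/2C}.$$

As $\rho_1\to0$, the exit point therefore tends uniformly to $(1-\rho_0)e_j+\rho_0e_k$.

**Going around.** By Lemma 6, orbits on the open edge from $e_j$ to $e_{j+1}$ converge to $e_{j+1}$. Continuous dependence on initial conditions has two consequences.

- For every $\varepsilon>0$ there is $\varepsilon'>0$ such that an interior orbit reaching $\pi(j)>1-\varepsilon'$ later reaches $\pi(j+1)>1-\varepsilon$.
- For every $\varepsilon'>0$, the starting points whose orbits reach $\max_j\pi(j)>1-\varepsilon'$ form a relatively open set containing the boundary.

Assume $\varepsilon<1/2$. Apply the first consequence four times and then the second. For small $\delta$, every orbit with $\min_i\pi_0(i)<\delta$ visits five consecutive corners within tolerance $\varepsilon$. In particular, $\pi(1)-\pi(3)$ vanishes at two times $t'<t''$.

**Closing the orbit.** Let $\Pi$ exchange arms 1 and 3. Since $\Pi y=-y$, we have $(\Pi\pi)^\beta=\Pi(\pi^{-\beta})$. Take a group sampled at $\pi$, reverse its slots, exchange arms 1 and 3, and replace each $R_g$ by $1-R_g$. The result has the law of a group sampled at $\Pi\pi$. It has the same $\bar\sigma$, and every advantage is negated. Thus

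$$F(\Pi\pi)=-\Pi F(\pi).$$

For either flow, uniqueness of solutions gives $\pi_{t'+t}=\Pi\pi_{t'-t}$ and $\pi_{t''+t}=\Pi\pi_{t''-t}$ for all $t$. Composing these identities shows that the orbit has period $2(t''-t')$. ∎

### B.2 Part (b)

Work in the plane on which $\sum_i\theta(i)$ is constant. Take a short segment through $\theta_0$, transversal to $F$ and contained in $\{\min_i\pi(i)<\delta\}$. All orbits through it are closed, and a closed planar orbit meets a transversal at only one point. These orbits therefore fill an annulus.

Let $H(\theta)$ be the position at which the orbit of $\theta$ meets the segment, with $H(\theta_0)=0$. By the implicit function theorem $H$ is smooth. Its level sets are closed orbits, and $\langle\nabla H,F\rangle=0$.

Fix a compact subannulus $\{|H|\le a\}$. By enlarging $C$, we may assume that $\sum_t\eta_t^2$ is small. Until the iterates leave the subannulus,

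$$H(\theta_{t+1})-H(\theta_t)=\eta_t\big\langle\nabla H(\theta_t),\,\widehat F_t-F(\pi_t)\big\rangle+O(\eta_t^2).$$

The first term is a martingale increment of size $O(\eta_t)$. By Doob's inequality, the iterates stay in the subannulus forever with probability at least $1-C\sum_t\eta_t^2$. On this event $H(\theta_t)$ converges almost surely, so the limit set lies in a single closed orbit.

We now use the following result [16]. For stochastic approximation with a Lipschitz mean field, bounded martingale noise, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, the limit set of a bounded trajectory is almost surely invariant under the mean flow. The limit set is therefore the whole orbit. ∎

### B.3 Part (c)

Use Lemma 7 with $V=F$. Let $\ell$ be one of $\theta(i)-\theta(k)$, $\theta(i)-\theta(j)$ and $\theta(j)-\theta(k)$, and consider the region where the corresponding statement applies. There an increment of $\ell$ has size at most $2\eta$, is nonzero with probability $O(\rho)$, and has mean at most $-c\eta\rho$. Since $e^z\le1+z+z^2$ for $|z|\le1$, there are $\zeta,c'>0$ such that

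$$\mathbb E\big[e^{\zeta\ell_{t+1}}\mid\theta_t\big]\le\big(1-c'\rho(\pi_t)\big)\,e^{\zeta\ell_t}.$$

Convergence of nonnegative supermartingales and their maximal inequality give two facts.

- If the process eventually stays in the region and $\sum_t\rho(\pi_t)=\infty$, then $\ell_t\to-\infty$ almost surely.
- With probability at least $3/4$, $e^\ell$ grows by a factor of at most $W=4^{1/\zeta}$, up to and including its exit from the region.

**Leaving a corner.** Almost surely $\sum_t\rho(\pi_t)=\infty$. Otherwise, by the conditional Borel–Cantelli lemma, the process would move only finitely often, and $\rho$ would eventually be a positive constant. If the process stayed in $U$ forever, the first fact would give $\pi(i)/\pi(k)\to0$ and then $\pi(j)/\pi(k)\to0$. So it leaves $U$ almost surely.

Start with $\rho\le\rho_1<\rho_0/(4W)$. Let $t_1$ be the first time at which $\pi(k)>b\pi(i)$ or $\rho>\rho_0$. With probability at least $3/4$, we have $\pi(i)/\pi(j)\le2W\rho_1$ at $t_1$. This forces $\pi(k)>b\pi(i)$ at $t_1$, since otherwise $\rho\le4W\rho_1<\rho_0$.

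With conditional probability at least $3/4$, we then have $\pi(i)/\pi(k)\le W/b$ at the exit from $U$. At that time,

$$\pi(k)\ge\frac{\rho_0}{1+W/b},\qquad \pi(j)\ge\tfrac12e^{-2\eta}.$$

**Crossing an edge.** Since $f_k(e_j)>0$, some possible group outcome uses only arms $j$ and $k$ and has $\widehat F_k=-\widehat F_j>0$. Fix $\varepsilon<\rho_1$, and suppose that $\pi(j)$ and $\pi(k)$ are bounded below by a positive constant. A bounded number of repetitions of this outcome gives $\pi(k)>1-\varepsilon$, and these repetitions have probability bounded below.

**Conclusion.** Every policy either has $\max_j\pi(j)\ge1-\rho_1$, or has two arms of probability at least $\rho_1/2$. Every pair of arms has the form $\{j,j+1\}$. From any state, the two steps above therefore reach $\pi(n)>1-\varepsilon$, for any prescribed arm $n$, with probability at least a constant $p_0>0$. By Lévy's zero–one law, this happens infinitely often almost surely. ∎

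This proof of (c) uses only the strict inequalities $f_{j-1}(e_j)<0<f_{j+1}(e_j)$. These survive small perturbations of $(x,y)$.

## C Proofs of Proposition 2 and Corollary 3

We first identify VSPO with a design. For a fixed centered schedule and $\lambda=G/(G-1)$,

$$\mathbb E[r_g-\bar r\mid a_g=i]=\lambda^{-1}\big(x(i)+\lambda\alpha\beta_g-(1-\lambda)\mu_{\beta_g}-\lambda\bar\mu\big).$$

Multiplying by $\pi^{\beta_g}(i)$ and averaging over $g$ gives (2), up to the factor $\lambda^{-1}$.

**Necessity.** Suppose the design is consistent. Each obstruction below is defined by strict inequalities, so it holds on an open set of bandits.

*Step 1: $\phi$ is odd.* Suppose $\phi(v)\ne-\phi(-v)$. Take $y=(0,v)$ and $x=(D,0)$, with $D$ strictly between these two numbers. By (3), $f_2(e_1)$ and $f_1(e_2)$ have the same strict sign. So $F_2=-F_1$ has opposite signs near the two vertices. It vanishes at an interior policy, which contradicts consistency.

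*Step 2: $\phi$ is linear.* Suppose $v_1+v_2+v_3=0$ and $\sum_j\phi(v_j)=3a\ne0$. By oddness we may assume $a>0$. With indices modulo 3, choose three arms satisfying

$$y(j+1)-y(j)=v_j,\qquad x(j+1)-x(j)=a-\phi(v_j).$$

This is possible because both sets of increments sum to zero. By (3) and oddness, $f_{j+1}(e_j)>0>f_{j-1}(e_j)$ for every $j$.

By Lemma 8, no orbit of the gradient flow converges to a vertex. The same holds for the KL flow, because $\frac{d}{dt}\log\pi(j+1)=f_{j+1}$ is positive near $e_j$. This contradicts consistency. So $\phi$ is additive and continuous, and hence $\phi(v)=\kappa v$ for some $\kappa$.

*Step 3: $h$ is a multiple of the score function.* We now have $\mathbb E_\nu[he^{v\beta}]=\kappa v\,\mathbb E_\nu e^{v\beta}$ for all real $v$. Both sides are entire, so the identity also holds for imaginary $v$. Uniqueness of Fourier transforms gives $h\nu=-\kappa\nu'$ as distributions.

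Since $h$ is not almost surely zero, $\kappa\ne0$. Thus $\nu'$ is a finite signed measure, so $\nu$ has a density $q$. Then $q'=-hq/\kappa$ is integrable, so $q$ can be taken absolutely continuous.

*Step 4: $\lambda=0$.* Integration by parts gives

$$\mathbb E_\nu[h\,\pi^\beta(i)]=\kappa\,\mathbb E_\nu[\partial_\beta\pi^\beta(i)]=\kappa\,\mathbb E_\nu\big[\pi^\beta(i)\big(y(i)-\langle\pi^\beta,y\rangle\big)\big].$$

With $r=x+\kappa y$, equation (2) becomes

$$F_i=\mathbb E_\nu\big[\pi^\beta(i)\big(r(i)-\langle\pi^\beta,r\rangle\big)\big]+\lambda\operatorname{Cov}_\nu\big(\pi^\beta(i),\mu_\beta\big).\tag{4}$$

For $y=(0,1)$ and $x=(D,0)$, this reads

$$F_2=(\kappa-D)\,\mathbb E_\nu[\pi^\beta(1)\pi^\beta(2)]-\lambda D\operatorname{Var}_\nu\big(\pi^\beta(2)\big).$$

Suppose $\lambda\ne0$. Choose $\kappa-D$ small and with the sign of $\lambda\kappa$. By (3), $F_2$ has this sign near $e_1$. At the uniform policy the variance is positive, so $F_2$ has the opposite sign. Again there is an interior stationary policy, a contradiction.

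**Sufficiency.** With $\lambda=0$, equation (4) says that $F=\nabla_\theta\Phi$. It also gives

$$f_i(e_j)=M\big(y(i)-y(j)\big)\,\big(r(i)-r(j)\big).$$

For almost every bandit the values $r(i)$ are distinct. At a policy that is not a vertex, (4) gives $F_i>0$ for the best arm $i$ in its support. So the zeros of $F$ are exactly the vertices.

Under the KL flow, $\dot\pi(i^\star)=F_{i^\star}>0$ whenever $0<\pi(i^\star)<1$. By compactness, $\pi_t(i^\star)\to1$.

Under the gradient flow, $\dot\Phi=\|F\|^2$. Since $\Phi$ is bounded and $t\mapsto F(\pi_t)$ is uniformly continuous, $\Phi(\pi_t)$ converges and $F(\pi_t)\to0$. The values $\Phi(e_j)=r(j)$ are distinct, so $\pi_t$ converges to a single vertex. Lemma 8 excludes every vertex except $e_{i^\star}$. ∎

**Proof of Corollary 3.** A finitely supported distribution has no density. For $h=\alpha\beta$, the only probability density solving $q'=-(\alpha/\kappa)\beta q$ is the centered Gaussian of variance $\kappa/\alpha$. ∎

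## D Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Given $\beta$, the leave-one-out baseline is independent of $a_g$ and has mean $\mu_\beta$. Hence

$$\mathbb E[\widehat F_i\mid\beta]=\pi^\beta(i)\big(x(i)-\mu_\beta\big)+h(\beta)\big(\pi^\beta(i)-\pi(i)\big).$$

Since $\mathbb Eh=0$, averaging over $\beta$ gives (2) with $\lambda=0$, which is $\nabla_\theta\Phi$. Moreover $\|\widehat F\|_2\le\sqrt2\,(1+|h(\beta)|)$, and $\Phi$ is bounded with bounded Hessian in $\theta$.

We use the following result [17]. For a bounded objective with Lipschitz gradient, unbiased gradient estimates of bounded variance, and step sizes as stated, almost surely the objective converges and its gradient tends to zero. As in Appendix C, it follows that $\pi_t$ converges to a vertex.

The martingale $\sum_t\eta_t(\widehat F_t-F(\pi_t))$ is bounded in $L^2$, so it converges almost surely. Also $\sum_i\widehat F_i=0$. Lemma 8 therefore applies with $m$ placing mass $\eta_t$ at time $t$, and the limit is $e_{i^\star}$. ∎

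**Proof of Proposition 5.** Let $z=\theta(2)-\theta(1)$, so $z_0=-L$. Write $\beta=L\xi/u$ with $\xi$ standard normal, so that $h=\kappa u\xi/L$. Let $\varsigma$ be the logistic function and $\varphi$ the standard normal density. For $-2L\le z_t\le L$, equation (4) gives

$$\mathbb E[z_{t+1}-z_t\mid z_t]=\frac{2\eta\Delta}L\int\varsigma'(v)\,\varphi\Big(\frac{v-z_t}L\Big)dv\ \ge\ \frac{2\eta\Delta c_0}L,$$

where $c_0=\varphi(3)\tanh\frac12$ comes from restricting the integral to $|v|\le1$. The conditional second moment of the increment is at most $4\eta^2B^2$. Choose

$$\eta=\frac{c_0\delta\Delta}{12B^2},\qquad T=\Big\lceil\frac{3L^2}{2\eta\Delta c_0}\Big\rceil .$$

Stop when $z_t$ leaves $(-2L,L)$. By Doob's inequality, the martingale part of $z_t$ reaches absolute value $L$ by time $T$ with probability at most $4\eta^2B^2T/L^2\le\delta$.

Outside this event, $z_t$ cannot exit at $-2L$. It also cannot remain in the interval through time $T$, because its accumulated drift would be at least $3L$. So it reaches $z_t\ge L$, which means $\pi_t(2)\ge1-p$.

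For GRPO, the advantages in a group sum to zero, so (1) vanishes until arm 2 is sampled. This happens within $T$ iterations with probability at most $GTp$. ∎
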